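# A WHITENED WINNOW ALGORITHM: LEARNING HALFSPACES IN MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate whitening transform for $T$ points in $\mathbb R^n$ can be computed with $\tilde O(Tn+n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. We show that, up to logarithmic factors, learning a halfspace costs no more. Our randomized algorithm separates $T$ examples of margin $\gamma$ with $\tilde O((Tn+n^\omega)\log(1/\gamma))$ arithmetic operations. It also solves linear programs with $n$ variables and $T$ constraints to accuracy $\varepsilon$ with $\tilde O((Tn+n^\omega)\log(1/\varepsilon))$ operations. The best previous bound of this form has $n^{2.5}$ in place of $n^\omega$. The first term of our bound is the size of the input, and improving the second would improve the solution of dense linear systems. The algorithm alternates whitening with a Winnow-like first-order method. Damping at every time scale allows this method to run for $\tilde O(n)$ rounds at the cost of polylogarithmically many passes over the data. For examples arriving in random order, we obtain an on-line learner with $\tilde O(n)$ mistakes and the same total running time.

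**Key words.** linear-threshold classifiers, whitening, Winnow, mistake bounds, linear programming

**AMS subject classifications.** 68Q32, 68W40, 90C05

## 1. Introduction

Cesa-Bianchi, Conconi, and Gentile [6] showed that the correlation matrix of the data can greatly speed up the learning of a linear-threshold classifier. Their starting point is the *whitened Perceptron* algorithm, which whitens the instances once and then runs a first-order method. They close by asking for algorithms that combine second-order information with multiplicative methods such as Winnow [20]. A first step in that direction was taken in [14].

The whitened Perceptron raises a basic question: how much of the work of learning a halfspace can be done by whitening? Whitening to within a constant factor takes $\tilde O(Tn+n^\omega)$ operations, as does least-squares regression [10]. A single whitening is not enough, since the resulting bound can remain polynomial in $1/\gamma$. Fast first-order methods [4, 5, 8, 18] also depend polynomially on $1/\gamma$.

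Methods with a logarithmic dependence on the margin have been more expensive than whitening. This is true of the rescaled Perceptron algorithms [13, 15], and of cutting plane methods, which take $\tilde O(n^3)$ operations besides the search for violated constraints [16]. The fastest methods known to us are interior point methods. Omitting the logarithm of the accuracy, they take $\tilde O(Tn+n^{2.5})$ operations [2], improving on $\tilde O(Tn+n^3)$ [3]. When $T=O(n)$ they take

$$\big(n^{\omega}+n^{2.5-\alpha/2}+n^{2+1/18}\big)\,n^{o(1)}$$

operations [11, 17], where $\alpha$ is the dual exponent of matrix multiplication.

In this paper we close the gap. We prove that $\tilde O(Tn+n^\omega)$ operations per bit of accuracy suffice to find a separating hyperplane, or to solve a linear program. This holds for all $T$ and $n$ and for any value of $\omega$. Since $\omega<2.372$ [1], it is a polynomial improvement over [2] whenever $T$ is polynomially smaller than $n^{1.5}$. With the recently announced bound $\omega\le 9/4$ [22], the cost becomes $\tilde O(Tn)+n^{2.25+o(1)}$.

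The proof has two parts. First, whitening with suitable weights reduces the problem to polylogarithmically many matrix games per bit of accuracy. In each game, multiplicative weights on the examples play against Winnow on $\tilde O(n)$ whitened attributes. Second, we solve such a game in nearly linear time, although it lasts $\tilde O(n)$ rounds and its matrix is too expensive to compute. The key step is to pull the iterate slightly back at the end of every dyadic block of rounds. This bounds the total squared movement on every time scale, so that few weights need attention in a typical round.

Several tools are borrowed. The whitening weights are Lewis weights [12], which entered linear programming in [19]. The moving objective constraint is Renegar's [23], and our averaging of points resembles that in [9]. The basic step is an extragradient step [21]. Sampling the difference between two iterates comes from [4], and the use of Euclidean row norms in matrix games from [5]. Nested pull-back steps were used to train adversarial networks in [7]. Sketches that locate changing constraints are central to [2, 3].

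## 2. Whitened Perceptron and weighted whitening

Let $(x_1,y_1),\dots,(x_T,y_T)\in\mathbb R^n\times\{-1,1\}$ be separated with margin $\gamma$ by a unit vector $u$, and let $M=\sum_t x_tx_t^\top$. The whitened Perceptron makes at most

$$\gamma^{-2}\max_t\big(x_t^\top M^{-1}x_t\big)\big(u^\top Mu\big)$$

mistakes [6]. Multiplying an instance by a positive number changes $M$ but not the set of separating hyperplanes. We exploit this freedom repeatedly.

It is convenient to work with a polytope

$$P=\{w\in\mathbb R^d:\ s_i(w)=a_i^\top w-b_i\ge0,\ i=1,\dots,m\},$$

where the matrix $A$ with nonzero rows $a_i^\top$ has rank $d$. For positive weights $\lambda\in\mathbb R^m$, define the norm $\|h\|_\lambda=\sum_i\lambda_i|a_i^\top h|$. There is a unique positive vector $r=r(\lambda)$ such that

$$r_i^2=a_i^\top M^{-1}a_i,\qquad M=\sum_i\frac{\lambda_i}{r_i}\,a_ia_i^\top . \tag{2.1}$$

Thus $r_i$ is the whitened length of $a_i$. The numbers $\lambda_ir_i$ are the $\ell_1$ Lewis weights of the vectors $\lambda_ia_i$ [12]. Appendix A derives the following properties from standard facts.

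**LEMMA 2.1.**

1. *We have $\lambda_ir_i\le1$, $\sum_i\lambda_ir_i=d$, and $r(c\lambda)=r(\lambda)/c$. If $\lambda'\ge\lambda$, then $r(\lambda')\le r(\lambda)$.*
2. *For all $h$ and $i$, $|a_i^\top h|\le r_i\|h\|_\lambda$.*
3. *With high probability, $\tilde O(md+d^\omega)$ operations suffice to compute numbers $\tilde r_i\in[r_i,4r_i]$ and a matrix $H$ with $\tilde O(d)$ columns such that $HH^\top\preceq M^{-1}$ and every $h\in\mathbb R^d$ equals $Hy$ for some $y$ with $\|y\|_1\le\tilde O(1)\|h\|_\lambda$.*

If $s_i(w)\ge r_i$ for all $i$, then $P$ contains the whitened unit ball around $w$. Even with the best weights, $P$ may extend to a distance of order $d$, as a simplex does. The Perceptron bound for this ratio is $d^2$ updates. We instead use the columns of $H$ as attributes for Winnow and finish in $\tilde O(d)$ rounds.

**Model and notation.** We count operations on real numbers. Square roots, exponentials, logarithms, and draws from standard distributions have unit cost. The number $\omega$ is any exponent such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

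For accuracy $\varepsilon$ and confidence $\delta$, both in $(0,1/3)$, we let $L$ be a sufficiently large constant multiple of $\ln(m\ln(1/\varepsilon)/\delta)$. The notation $\tilde O$ hides powers of $L$, and *with high probability* means with failure probability $O(e^{-L})$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Vector inequalities are componentwise, and $z^+=\max\{z,0\}$.

Section 3 presents the first-order method. Section 4 combines it with whitening and states the main theorem. Section 5 gives the consequences for learning and linear programming.

## 3. Damped Winnow, basic form

The input of the basic algorithm consists of:

- a skew-symmetric $N\times N$ matrix $J$, given in factored form $J_{ij}=\alpha_i^\top\beta_j$ with $\alpha_i,\beta_j\in\mathbb R^{d'}$, whose entries lie in $[-1,1]$ and whose rows have Euclidean norm at most $R$;
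- a vector $g\in[0,1]^N$, a horizon $\tau\ge1$, and a resolution $\zeta\in(0,1]$;
- initial weights $\pi_i\ge\zeta$ with sum $\Pi\ge1$.

We assume $L\ge\ln(N\tau\Pi/\zeta)$. In section 4 some indices will be constraints and the others attributes.

Index $i$ has a score $\theta_i$ and a weight $p_i(\theta)=\pi_i\psi(\theta_i)$, where

$$\psi(z)=\begin{cases}e^z,&z\ge0,\\ 1/(1-z),&z\le0.\end{cases}$$

The function $\psi$ is convex, and $\psi'=\psi\min\{1,\psi\}$. Its right half is Winnow's update rule, and its left half is the gradient of a logarithmic barrier.

Ideally the scores would move with velocity $-(g+Jp(\theta))$. The algorithm in Figure 3.1 replaces $p(\theta)$ by an estimate $q$, which it corrects by sampling. It also gives back a fraction $\kappa$ of the movement of every dyadic block.

---

**Parameters:** $K\ge1$ is the least integer with $2^K\ge C\tau(K+3)\Pi$, and

$$\kappa=\frac1{K+2},\qquad \eta=\frac{\tau}{2^K(1-\kappa)^{K+1}},\qquad \Lambda=L^C\Big(\tau R+\frac1\zeta\Big),$$

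with $C$ sufficiently large.

**Main call:** $\mathrm{Run}(K,0,\pi)$.

**Run**$(k,\theta,q)$:

1. set $\theta'=\theta-\eta(g+Jq)$ if $k=0$, and $\theta'=\mathrm{Run}(k-1,\theta,q)$ otherwise;
2. set $q'=q+\mathrm{Sample}(\theta,\theta',2^{k-K})$;
3. if $k=0$, record $(\theta',q')$ and set $\theta''=\theta-\eta(g+Jq')$; otherwise set $\theta''=\mathrm{Run}(k-1,\theta',q')$;
4. return $\theta+(1-\kappa)(\theta''-\theta)$.

**Sample**$(\theta,\theta',f)$: select each index $i$ independently with probability

$$\rho_i=\min\Big\{1,\ \Lambda\pi_i\big(\psi'(\theta_i)(\theta_i'-\theta_i)^2+f\psi(\theta_i)\big)\Big\}.$$

Return the vector equal to $(p_i(\theta')-p_i(\theta))/\rho_i$ on selected indices and to $0$ elsewhere.

FIG. 3.1. *The damped Winnow algorithm.*

---

### 3.1. Analysis

Let $\bar\theta$, $\bar q$, and $\bar p$ be the averages of $\theta'$, $q'$, and $p(\theta')$ over the $2^K$ records. Every score vector has the form $-(tg+Jz)$, and the algorithm represents it by the pair $(t,\sum_jz_j\beta_j)$. We write $\bar\theta=-(\bar tg+J\bar z)$. The proof of the next result is in Appendix B.

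**THEOREM 3.1.** *With high probability, the algorithm of Figure 3.1 computes $\bar q$ and the representation of $\bar\theta$ in*

$$\tilde O\Big(d'\big(N+\Pi(\tau+\tau R+1/\zeta)\big)\Big)$$

*operations, and the following hold for all $i$:*

1. *$\bar p_i\ge\pi_i\psi(\bar\theta_i)$, $|\bar q_i-\bar p_i|\le\zeta$, and $\tau/4\le\bar t\le e\tau$;*
2. *$\bar\theta_i\le CL$ and $-(g+J\bar q)_i\le CL/\tau$;*
3. *$g^\top\bar p\le CL\,\Pi/\tau$.*

We make three comments.

First, the algorithm runs for $\tilde O(\tau\Pi)$ rounds, and an exact round would cost $Nd'$ operations. The theorem pays this price only polylogarithmically many times.

Second, the saving comes from step 4. Undamped weights may oscillate throughout the run. With step 4, the squared movement of every block is subtracted from a potential whose range is $\tilde O(\Pi)$.

Third, part 1 gives a guarantee for each index separately. An index either has a large average weight or a very negative average score. This is what lets us restore the whitening.

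### 3.2. Sampling without reading the data

Each estimate $q$ is represented by $\sum_jq_j\beta_j$. A call of Run then costs $O(d')$ operations, plus $O(d')$ for each selected index. The vector $\bar q$ is $\pi$ plus a fixed linear combination of the sparse outputs of Sample, so it can be accumulated explicitly. It remains to find the selected indices, which is done in Appendix C.

**LEMMA 3.2.** *After $\tilde O(Nd')$ preprocessing operations, the calls of Sample can be implemented so that, with high probability, the execution coincides with that of Figure 3.1 and each call takes $\tilde O(d'(1+\sum_i\rho_i))$ operations.*

## 4. Removing the polynomial dependence on the margin

### 4.1. Whitened Winnow as a centering step

Given an interior point $w$ with slacks $s=s(w)$ and weights $\lambda$, compute $H$ as in Lemma 2.1 and let $B=\operatorname{diag}(s)^{-1}A\,[H,\,-H]$. By *whitened Winnow* we mean the algorithm of Figure 3.1 applied to

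$$J=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix},\qquad g=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}. \tag{4.1}$$

The matrix $B$ is never formed. Appendix D shows that one run gives a rough weighted center of $P$.

**LEMMA 4.1.** *Suppose $s_i\ge r_i(\lambda)$ and $\lambda_is_i\ge d/m$ for all $i$. Let $\mu_i\ge d/m$ and $\sum_i\mu_i\le6d$. With high probability, in $\tilde O(md+d^\omega)$ operations, whitened Winnow finds an interior point $w'$ and positive weights $\lambda'$ such that, for all $i$ and $h$,*

$$\lambda_i's_i(w')\ge\mu_i,\qquad \lambda'^\top s\le C_1Ld,\qquad |\lambda'^\top Ah|\le L^{-3}\|h\|_\lambda .$$

*Here $C_1$ is an absolute constant.*

We denote this procedure by $\mathrm{Center}(w,\lambda,\mu)$.

### 4.2. Repeated whitening

Consider the problem of minimizing

$$F(v)=\max_{1\le t\le T}\big(c_t^\top v+c_{t0}\big)\qquad\text{over }v\in[-1,1]^n,$$

where all coefficients lie in $[-1,1]$. Let $F^*$ be the minimum. Put $d=n+1$ and $m=T+2n+1$, and let $P$ consist of the points $w=(v,z)$ with

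$$z-c_t^\top v-c_{t0}\ge0,\qquad 1\pm v_j\ge0,\qquad U-z\ge0 .$$

The last constraint has index $m$, and the algorithm gradually lowers its level $U$. Let $\nu_m=d$ and $\nu_i=d/m$ for $i<m$. The algorithm is shown in Figure 4.1.

---

**Parameters:** $Q=\lceil4L\rceil$ and $\Gamma=24C_1QL$.

**Initialization:** $w=(0,3d)$ and $U=6d$. The first $T$ constraints have weight $1/T$ and the last has weight $1$. The constraint $1\pm v_j\ge0$ has weight $2+(\pm\bar c_j)^+$, where $\bar c=\frac1T\sum_tc_t$.

**Repeat** for $\lceil4\Gamma\ln(7d/\varepsilon)\rceil$ phases:

1. set $\lambda^{(0)}=\lambda/24$;
2. for $l=1,\dots,Q$:
   - set $\mu_i=\lambda_i^{(l-1)}\,\tilde r_i(\lambda^{(l-1)})+\nu_i$ for all $i$;
   - set $(w^{(l)},\lambda')=\mathrm{Center}(w,\lambda,\mu)$;
   - set $\lambda^{(l)}=\lambda^{(l-1)}+\lambda'$;
3. set $w\leftarrow\frac1Q\sum_lw^{(l)}$ and $\lambda\leftarrow4\lambda^{(Q)}$;
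4. set $U\leftarrow U-s_m(w)/2$.

**Output** the component $v$ of $w$.

FIG. 4.1. *Whitened Winnow with repeated whitening.*

---

The following is our main result. It is proved in Appendix E.

**THEOREM 4.2.** *With probability at least $1-\delta$, the algorithm of Figure 4.1 outputs $v\in[-1,1]^n$ with $F(v)\le F^*+\varepsilon$ in*

$$\tilde O\big((Tn+n^\omega)\log(1/\varepsilon)\big)$$

*operations.*

In each pass through step 2, every constraint either doubles its weight or obtains enough slack. A weight can double only $O(L)$ times in a phase. Hence the average point has enough slack on all constraints at once.

## 5. Applications

**COROLLARY 5.1.** *Suppose $\|x_t\|\le1$ and $y_tu^\top x_t\ge\gamma$ for $t=1,\dots,T$, where $\|u\|=1$ and $\gamma\le1/2$. Each of the following holds with probability at least $1-\delta$.*

1. *A separating hyperplane can be found in $\tilde O((Tn+n^\omega)\log(1/\gamma))$ operations.*
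2. *If the examples arrive in uniformly random order, an on-line algorithm with the same total running time makes $O\big((n\log T+\log(1/\delta))\log T\big)$ mistakes.*

*Proof.* For part 1, apply Theorem 4.2 to $F(v)=\max_t(-y_tx_t^\top v)$ with $\varepsilon=\gamma/2$, noting that $F^*\le-\gamma$.

For part 2, recompute a consistent hyperplane after trials $t=1,2,4,\dots$. Let $t'=\min\{2t,T\}$ and condition on the set of the first $t'$ examples. By Sauer's lemma, hyperplanes label this set in at most $(T+1)^n$ ways. A labeling with $k$ errors has all of them in the last $t'-t$ positions with probability at most $2^{-k}$. By a union bound, each of the $O(\log T)$ hypotheses makes $O(n\log T+\log(1/\delta))$ mistakes. □

**COROLLARY 5.2.** *Consider a feasible linear program $\min\{c^\top v: Gv\ge b,\ v\in[-1,1]^n\}$ with $T$ constraints, coefficients in $[-1,1]$, and value $\mathrm{OPT}$. With probability at least $1-\delta$, in $\tilde O((Tn+n^\omega)\log(1/\varepsilon))$ operations one can find $v\in[-1,1]^n$ with $c^\top v\le\mathrm{OPT}+\varepsilon$ and $Gv\ge b-\varepsilon\mathbf 1$.*

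*Proof.* Let $F(v)=c^\top v+\frac{2n+1}{\varepsilon}\max_t(b-Gv)_t^+$. This is a maximum of $T+1$ affine functions, and $F^*\le\mathrm{OPT}$. After rescaling, Theorem 4.2 gives $v$ with $F(v)\le\mathrm{OPT}+\varepsilon$. Both claims follow, since $\mathrm{OPT}-c^\top v\le2n$. □

A system of $n$ linear equations is a linear program with $2n$ constraints. Replacing $\omega$ by a smaller exponent in Corollary 5.2 would therefore solve polynomially conditioned dense linear systems with that exponent.

## 6. Conclusions and open problems

Combined with a damped form of Winnow, whitening finds a separating hyperplane at the cost of least-squares regression, up to logarithmic factors. The same is true of dense linear programming.

Three questions remain. First, our on-line bound assumes random order, and we do not obtain $\tilde O(n)$ mistakes at this cost for arbitrary sequences. Second, for sparse data one would like to replace $Tn$ by the number of nonzero entries, as is possible for regression. Third, our algorithm is randomized and analyzed in real arithmetic. A deterministic version and a finite-precision analysis would both be of interest.

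## Appendix A. Proof of Lemma 2.1

The numbers $\lambda_ir_i=(\lambda_i/r_i)a_i^\top M^{-1}a_i$ are the diagonal entries of an orthogonal projection of rank $d$. Hence they are at most $1$ and sum to $d$. Homogeneity follows from (2.1).

Let $\lambda'\ge\lambda$, with corresponding $r'$ and $M'$, and put $\varrho=\max_ir_i'/r_i$. Then $M'\succeq M/\varrho$, so $r_i'^2\le\varrho r_i^2$ for all $i$. Thus $\varrho^2\le\varrho$, which completes part 1.

For part 2, let $\|h\|_M^2=h^\top Mh$. We have $|a_i^\top h|\le r_i\|h\|_M$, and therefore

$$\|h\|_M^2=\sum_i\frac{\lambda_i}{r_i}(a_i^\top h)^2\le\|h\|_M\|h\|_\lambda .$$

For part 3 we use two results of Cohen and Peng [12].

- The $\ell_1$ Lewis weights can be approximated within a factor $2$ by $O(\log\log m)$ approximate leverage score computations. Each takes $\tilde O(md+d^\omega)$ operations [10]. This gives $\tilde r$.
- Draw $N_0$ indices independently from a distribution $(\phi_i)$ with $N_0\phi_i\ge C\lambda_ir_i\log N_0$. Let $\tilde A$ have a row $\lambda_ia_i^\top/(N_0\phi_i)$ for each draw $i$. Then, with probability at least $1/2$, $\|\tilde Ah\|_1\le2\|h\|_\lambda$ for all $h$.

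Take $\phi_i\propto\lambda_i\tilde r_i$ and $N_0=\lceil CdL\rceil$. Then $\mathbb E\,\tilde A^\top\tilde A\succeq\frac d{4N_0}M$, and each row $\tilde a$ of $\tilde A$ satisfies $\tilde a^\top M^{-1}\tilde a\le(4d/N_0)^2$. By the matrix Chernoff bound [24], $\tilde A^\top\tilde A\succeq\frac d{8N_0}M$ with high probability. The pseudoinverse then satisfies

$$\tilde A^\dagger(\tilde A^\dagger)^\top\preceq CL\,M^{-1},\qquad h=\tilde A^\dagger(\tilde Ah).$$

Let $H$ be the concatenation of $\lceil2L\rceil$ independent copies of $\tilde A^\dagger$, divided by $CL$. Then $HH^\top\preceq M^{-1}$. With high probability at least one copy satisfies the $\ell_1$ bound, and this copy supplies $y$. □

## Appendix B. Proof of Theorem 3.1

**The potential.** Let $\Psi(z)=\int_0^z\psi$ and $E(\theta)=\sum_i\pi_i\Psi(\theta_i)$, so that $\nabla E=p$ and $E(0)=0$. For real $z,z'$ define

$$D(z,z')=\Psi(z)+\Psi(z')-2\Psi\Big(\frac{z+z'}2\Big)=\int\psi'(x)\min\{|x-z|,|x-z'|\}\,dx,$$

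where the integral is over the interval between $z$ and $z'$. Shrinking the interval decreases $D$. Write $D_\pi(\theta,\theta')=\sum_i\pi_iD(\theta_i,\theta_i')$.

Let $a=\psi'/\psi=\min\{1,\psi\}$. The function $1/a(z)=\max\{1,1-z\}$ is $1$-Lipschitz. Hence, if $a(z)|z'-z|\le1/2$, then for all $x$ between $z$ and $z'$,

$$\Big|\ln\frac{\psi(x)}{\psi(z)}\Big|\le2a(z)|z'-z|,\qquad \frac1{2e}\le\frac{\psi'(x)}{\psi'(z)}\le2e. \tag{B.1}$$

In this case $D(z,z')\ge c\psi'(z)(z'-z)^2$. Otherwise, shrink the interval to length $1/(2a(z))$ and use $\psi'/a^2=\max\{1,\psi\}$. In both cases,

$$D(z,z')\ge c\min\big\{\psi'(z)(z'-z)^2,\ \max\{1,\psi(z)\}\big\}. \tag{B.2}$$

If $z\ge z'$, then $\psi(z)-\psi(z')\le\min\{\psi'(z)(z-z'),\psi(z)\}$. Since $\psi'\le\psi$, (B.2) gives $(\psi(z)-\psi(z'))^2\le C\psi(z)D(z,z')$. By the Cauchy–Schwarz inequality,

$$\|p(\theta)-p(\theta')\|_1^2\le C\big(\|p(\theta)\|_1+\|p(\theta')\|_1\big)D_\pi(\theta,\theta'). \tag{B.3}$$

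Finally, $\Psi(z)$ equals $e^z-1$ for $z\ge0$ and $-\ln(1-z)$ for $z\le0$. So $\|\theta\|_\infty\le2^K$ implies

$$E(\theta)\ge-(K+1)\Pi,\qquad\|p(\theta)\|_1\le E(\theta)+(K+2)\Pi. \tag{B.4}$$

Put $\Phi=2(K+3)\Pi$. The parameters satisfy $K=O(L)$, $(1-\kappa)^{K+1}\ge1/e$, and $\eta2^K\le e\tau$. Moreover, $\eta\Phi$ is at most a constant that we may take as small as we wish.

**The sampling errors.** Consider a call of Sample and an index with $\rho_i<1$. Since $a^2\le\psi'$,

$$a(\theta_i)|\theta_i'-\theta_i|\le(\Lambda\zeta)^{-1/2}\le\frac1{2(K+1)}. \tag{B.5}$$

By (B.1), $|p_i(\theta')-p_i(\theta)|\le2e\,\pi_i\psi'(\theta_i)|\theta_i'-\theta_i|$. The arithmetic–geometric mean inequality and $\psi\ge\psi'$ give $\rho_i\ge2\Lambda\sqrt f\,\pi_i\psi'(\theta_i)|\theta_i'-\theta_i|$. Indices with $\rho_i=1$ contribute no error. Thus, given the past, the error

$$\xi=\mathrm{Sample}(\theta,\theta',f)-\big(p(\theta')-p(\theta)\big)$$

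has independent centered coordinates, each confined to an interval of length $e/(\Lambda\sqrt f)$.

The calls of Run form a binary tree. For a node $u$, let $k_u$ be its level, $f_u=2^{k_u-K}$, and $\xi_u$ its sampling error. Let $\theta_u,\theta_u',\theta_u''$ be its three score vectors and $\theta_u^{\rm out}$ its output. Write $u\preceq v$ if $u$ lies in the subtree of $v$. Note that $\sum_uf_u=K+1$, and that $\sum\sqrt{f_u}\le4$ along any path from the root.

We say that an internal node *serves* the leaves of its second subcall, and that a leaf serves itself. Let $n_u\le2^{k_u}$ be the number of leaves served by $u$. At a leaf $\ell$, with $p_\ell=p(\theta_\ell')$, the recorded estimate is

$$q_\ell'=p_\ell+\sum_{u\text{ serves }\ell}\xi_u .$$

Let $\sigma=C\tau R\sqrt L/\Lambda$. By the choice of $\Lambda$, we may assume that $\sigma$ is smaller than any prescribed power of $1/L$. With high probability, for all nodes $u$ and $v$,

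$$\eta2^{k_u}\|J\xi_u\|_\infty\le\sigma\sqrt{f_u}, \tag{B.6}$$

$$\Big|\sum_{u\preceq v}\eta n_u\,p(\theta_u')^\top J\xi_u\;\mathbb 1\{\|p(\theta_u')\|_1\le\Phi\}\Big|\le\sigma\Phi\sqrt{K+1}, \tag{B.7}$$

$$\|\bar q-\bar p\|_\infty=\Big\|\sum_u2^{-K}n_u\xi_u\Big\|_\infty\le\frac{C\sqrt{L(K+1)}}\Lambda\le\zeta. \tag{B.8}$$

Each follows from the Azuma–Hoeffding inequality and a union bound over $e^{O(L)}$ events. For (B.7) we use that $\theta_u'$ is fixed before $\xi_u$ is drawn, and that $\|J^\top p\|_2\le R\|p\|_1$. The rest of the argument is deterministic, given (B.6)–(B.8).

**The change of potential in one call.** Call a leaf $\ell$ *regular* if $\|p(\theta_\ell)\|_1\le\Phi/2$ and both $\theta_\ell'$ and $\theta_\ell''$ are within $1/4$ of $\theta_\ell$ in the maximum norm. Then $\|p_\ell\|_1\le\Phi$, because $\ln\psi$ is $1$-Lipschitz.

Let $V(\theta)=E(\theta)-E(\theta_\ell')-p_\ell^\top(\theta-\theta_\ell')$. We have

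$$E(\theta_\ell'')-E(\theta_\ell)=p_\ell^\top(\theta_\ell''-\theta_\ell)+V(\theta_\ell'')-V(\theta_\ell).$$

The integral form of Taylor's remainder gives $V(\theta_\ell)\ge D_\pi(\theta_\ell,\theta_\ell')$. Also, $\theta_\ell''-\theta_\ell'=-\eta J(p_\ell-p(\theta_\ell)+\xi_\ell)$. At a regular leaf, $\psi'\le\psi$, (B.3), and (B.6) therefore give

$$V(\theta_\ell'')\le\Phi\|\theta_\ell''-\theta_\ell'\|_\infty^2\le C\eta^2\Phi^2D_\pi(\theta_\ell,\theta_\ell')+2\sigma^2\Phi\,2^{-K}.$$

Since $p_\ell^\top Jp_\ell=0$ and $\eta\Phi$ is small,

$$E(\theta_\ell'')-E(\theta_\ell)\le-\eta g^\top p_\ell-\eta\sum_{u\text{ serves }\ell}p_\ell^\top J\xi_u-\tfrac12D_\pi(\theta_\ell,\theta_\ell')+2\sigma^2\Phi\,2^{-K}. \tag{B.9}$$

Now consider step 4 at any node $u$. The function

$$x\mapsto xE(\theta_u)+(1-x)E(\theta_u'')-E\big(x\theta_u+(1-x)\theta_u''\big)$$

is concave, vanishes at $0$, and equals $D_\pi(\theta_u,\theta_u'')/2$ at $x=1/2$. Evaluating it at $\kappa$ and shrinking the intervals gives

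$$E(\theta_u^{\rm out})-E(\theta_u)\le(1-\kappa)\big(E(\theta_u'')-E(\theta_u)\big)-\kappa D_\pi(\theta_u,\theta_u^{\rm out}). \tag{B.10}$$

Define the total movement below $v$ by

$$S_v=\sum_{u\preceq v}D_\pi(\theta_u,\theta_u^{\rm out})+\sum_{\text{leaves }\ell\preceq v}D_\pi(\theta_\ell,\theta_\ell').$$

Suppose all leaves below $v$ are regular, and put $\eta_v=\eta(1-\kappa)^{k_v+1}$. Applying (B.10) recursively, and (B.9) at the leaves, we obtain

$$E(\theta_v^{\rm out})-E(\theta_v)+\eta_v\sum_{\ell\preceq v}g^\top p_\ell+\frac\kappa eS_v\le2\sigma^2\Phi+\Big|\eta\sum_{\ell\preceq v}\ \sum_{u\text{ serves }\ell}p_\ell^\top J\xi_u\Big|.$$

We bound the last term in three pieces. The proper ancestors $u$ of $v$ contribute at most $4\sigma\Phi$, by (B.6). For $u\preceq v$, write $p_\ell=p(\theta_u')+(p_\ell-p(\theta_u'))$. The first summands contribute at most $\sigma\Phi\sqrt{K+1}$, by (B.7). The indicators there equal $1$, since $\theta_u'$ is the starting point or the recorded point of a regular leaf.

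For the second summands, note that $\theta_\ell'$ is reached from $\theta_u'$ by at most $K$ completed calls followed by step 1 of $\ell$. All these moves are counted in $S_u$, and their endpoints are starting or recorded points of regular leaves. By (B.3),

$$\|p_\ell-p(\theta_u')\|_1\le C\sqrt{\Phi(K+1)S_u}.$$

Since $\sum_{u\preceq v}S_u\le(K+1)S_v$, the second summands contribute at most

$$\sum_{u\preceq v}C\sigma\sqrt{f_u\Phi(K+1)S_u}\le C\sigma\sqrt{\Phi(K+1)^3S_v}\le\frac\kappa{2e}S_v+C\sigma^2\Phi(K+2)^4 .$$

As $\sigma$ is a sufficiently small power of $1/L$, we conclude that

$$E(\theta_v^{\rm out})-E(\theta_v)+\eta_v\sum_{\ell\preceq v}g^\top p_\ell+\frac\kappa{2e}S_v\le\frac\Pi{K+1}. \tag{B.11}$$

**All leaves are regular.** We use induction in the order of execution. The starting point of a leaf $\ell$ is reached from $0$ by at most $K$ completed calls, whose leaves are regular. Hence $\|\theta_\ell\|_\infty\le2^K$, and $E(\theta_\ell)\le\Pi$ by (B.11). Now (B.4) gives $\|p(\theta_\ell)\|_1\le\Phi/2$. By (B.6),

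$$\|\theta_\ell'-\theta_\ell\|_\infty\le\eta(1+\Phi)+4\sigma\le1/4 .$$

Thus $\|p_\ell\|_1\le\Phi$, and the same estimate applies to $\theta_\ell''-\theta_\ell$.

**Conclusion.** The first claim of part 1 is Jensen's inequality, and the second is (B.8). The coefficient of $-g$ in a recorded score lies between $0$ and $\eta2^K\le e\tau$. It is at least $\tau/2$ throughout the second subcall of the root. This gives the bounds on $\bar t$.

Every leaf enters the output of the root with the same factor $(1-\kappa)^{K+1}$, so this output is $-\tau(g+J\bar q)$. By (B.11) and (B.4), its weights sum to at most $\Phi$, as do those of every recorded score. All their coordinates are therefore at most $\ln(\Phi/\zeta)=O(L)$. This proves part 2.

At the root, (B.11) and (B.4) give

$$\tau g^\top\bar p+\frac\kappa{2e}S_{\rm root}\le(K+2)\Pi .$$

This proves part 3 and shows that $S_{\rm root}=\tilde O(\Pi)$.

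By (B.2) and $\Lambda\pi_i\ge1$, the call of Sample at $u$ has

$$\sum_i\rho_i\le C\Lambda\big(D_\pi(\theta_u,\theta_u')+f_u\Phi\big).$$

The terms $D_\pi(\theta_u,\theta_u')$ are distinct terms of $S_{\rm root}$. The total over all calls is therefore $\tilde O(\Lambda\Pi)$. There are $\tilde O(\tau\Pi)$ calls, so Lemma 3.2 gives the running time. □

## Appendix C. Proof of Lemma 3.2

We store numbers $\tilde\psi_i$, initially $1$. After step 2 at an internal node, we set $\tilde\psi_i=\psi(\theta_i')$ for the selected indices. We undo these changes when the second subcall returns. An unselected index has $\rho_i<1$, so by (B.1) and (B.5) its value $\ln\psi(\theta_i)$ moves by at most $1/(K+1)$. Hence, whenever Sample is called, $\tilde\psi_i$ is within a factor $e$ of $\psi(\theta_i)$. The numbers

$$u_i=e^2\Lambda\pi_i\tilde\psi_i\big(\min\{1,\tilde\psi_i\}(\theta_i'-\theta_i)^2+f\big)$$

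then satisfy $\rho_i\le\min\{1,u_i\}\le e^4\rho_i$.

We can write $u_i=(\chi_i^\top\Delta)^2+f\upsilon_i$. Here $\Delta\in\mathbb R^{d'+1}$ is the difference of the representations of $\theta'$ and $\theta$, the vector $\chi_i$ is a stored multiple of $(g_i,\alpha_i)$, and $\upsilon_i$ is a stored scalar.

Arrange the indices as the leaves of a balanced binary tree, whose depth is at most $2L$. Draw independent vectors $\gamma_i\sim\mathcal N(0,I_b/b)$ with $b=\lceil CL^3\rceil$. At each node $I$, store $\sum_{i\in I}\gamma_i\chi_i^\top$ and $\sum_{i\in I}\upsilon_i$. Building the tree costs $\tilde O(Nd')$, and changing one $\tilde\psi_i$ costs $\tilde O(d')$. In $\tilde O(d')$ operations we can evaluate

$$\hat u_I=\Big\|\sum_{i\in I}\gamma_i\chi_i^\top\Delta\Big\|^2+f\sum_{i\in I}\upsilon_i .$$

Assume for now that every $\hat u_I$ is within a factor $e^{1/L}$ of $u_I=\sum_{i\in I}u_i$.

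Starting at the root, expand every visited internal node with $\hat u_I\ge1/4$. Such a node has $\sum_{i\in I}\min\{1,u_i\}\ge1/8$, so $\tilde O(1+\sum_i\rho_i)$ nodes are visited. At each visited leaf, compute $\rho_i$ exactly and select $i$ with that probability.

A visited internal node $I$ that is not expanded has $u_I\le1/2$. From it, start a Poisson number of downward walks, with mean $2e^5\hat u_I$. Each walk chooses a child with probability proportional to the child's estimate. It reaches leaf $i$ with probability at least $e^{-4}u_i/u_I$.

The numbers of walks reaching different leaves are independent Poisson variables. The mean $\vartheta_i$ at leaf $i$ is at least $2u_i$ and can be computed along the path. So $i$ is reached with probability $1-e^{-\vartheta_i}\ge u_i\ge\rho_i$. If it is reached, select it with probability $\rho_i/(1-e^{-\vartheta_i})$. The selections are now independent and have exactly the required probabilities. With high probability each node starts $O(L)$ walks, which gives the stated cost.

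It remains to justify the assumption on the estimates. Couple the implementation with an ideal execution of Figure 3.1, independent of the $\gamma_i$, so that they agree until the first query with an inaccurate estimate. This is possible because accurate estimates yield exactly the ideal distribution. In the ideal execution, the vectors $\chi_i$ and $\Delta$ are independent of the $\gamma_i$. Chi-squared concentration and a union bound over all nodes and queries show that all estimates are accurate with high probability. □

## Appendix D. Proof of Lemma 4.1

Let $h_j$ denote the columns of $[H,-H]$. The matrix (4.1) factors with $d'=2d$: take

$$\alpha_i=(a_i/s_i,\,0),\quad\beta_i=(0,\,a_i/s_i),\qquad\alpha_j=(0,\,-h_j),\quad\beta_j=(h_j,\,0)$$

for constraints $i$ and attributes $j$.

Since $\|H^\top a_i\|\le r_i\le s_i$, the entries of $B$ lie in $[-1,1]$ and its rows have norm at most $\sqrt2$. For the columns, $1/s_i^2\le(m/d)\lambda_i/r_i$ gives

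$$\sum_i\frac{(a_i^\top h_j)^2}{s_i^2}\le\frac md\,h_j^\top Mh_j\le\frac md .$$

So we may take $R=\sqrt{2m/d}$.

Let $\tau$ be a sufficiently large power of $L$ and let $\zeta=L^{-3}d/(22m)$. Put $\pi_i=\tau\mu_i$ for constraints and $\pi_j=1$ for attributes. Then $\Pi\le7\tau d$, and $\ln(N\tau\Pi/\zeta)=O(\ln m+\ln L)\le L$. Theorem 3.1 applies, with running time $\tilde O(md)$. Computing $H$ adds $\tilde O(md+d^\omega)$.

From the representation of $\bar\theta$ we read off a vector $\bar h$ such that

$$\bar\theta_i=-\bar t\,s_i(w+\bar h)/s_i$$

for every constraint $i$. Set

$$w'=w+\bar h/2,\qquad\lambda_i'=11(\bar q_i+\zeta)/s_i .$$

By parts 1 and 2 of Theorem 3.1, $s_i(w+\bar h)\ge-s_i/2$. Hence $s_i(w')\ge(s_i+s_i(w+\bar h)^+)/4>0$. By part 1,

$$\bar q_i+\zeta\ge\bar p_i\ge\frac{\tau\mu_i}{1+\bar t\,s_i(w+\bar h)^+/s_i}\ge\frac{\mu_is_i}{4e\,s_i(w')} .$$

Since $4e<11$, this is the first claim. The second follows from part 3:

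$$\lambda'^\top s\le11(g^\top\bar p+2m\zeta)=O(Ld).$$

For the third, part 2 applied to the attributes of both signs gives $|\sum_i\bar q_i\,a_i^\top h_j/s_i|\le CL/\tau$ for all $j$. Write $h=Hy$ as in Lemma 2.1. Since $11\zeta/s_i\le L^{-3}\lambda_i/2$,

$$|\lambda'^\top Ah|\le\frac{CL}\tau\|y\|_1+\frac{L^{-3}}2\|h\|_\lambda\le L^{-3}\|h\|_\lambda .\qquad\square$$

## Appendix E. Proof of Theorem 4.2

The algorithm invokes Lemmas 2.1 and 4.1 a total of $O(L^3\log(d/\varepsilon))$ times. This gives the running time, and by the choice of $L$ all invocations succeed with probability at least $1-\delta$. We assume that they do.

We show that the following hold at the start of every phase, with $s=s(w)$:

$$s_i\ge r_i(\lambda)+\nu_i/\lambda_i\quad\text{for all }i, \tag{E.1}$$

$$|\lambda^\top Ah|\le\tfrac12\|h\|_\lambda\quad\text{for all }h, \tag{E.2}$$

$$\lambda^\top s\le\Gamma d. \tag{E.3}$$

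Condition (E.1) implies the hypotheses of Lemma 4.1 on $w$ and $\lambda$. The vector $\mu$ in step 2 satisfies $\mu_i\ge d/m$ and $\sum_i\mu_i\le4d+2d$.

If $s$ and $s'$ are the slack vectors of two points of $P$, then (E.2) gives $\lambda^\top(s'-s)\le\frac12\lambda^\top(s'+s)$. That is,

$$\lambda^\top s'\le3\lambda^\top s. \tag{E.4}$$

**Initialization.** The initial weights satisfy $A^\top\lambda=0$ and $\lambda^\top s\le12d$, which gives (E.2) and (E.3). Since $r_i\le1/\lambda_i$, the box constraints have $r_i\le1/2$, and $r_m\le1$. By the triangle inequality for the whitened norm, the first $T$ constraints have $r_i\le1+n/2$. Their slacks are at least $3d-1$, and $\nu_i/\lambda_i\le d$. The box constraints have slack $1$ and $\nu_i/\lambda_i\le1/2$. The last constraint has slack $3d$ and $\nu_m/\lambda_m=d$. So (E.1) holds.

**Preservation of (E.1).** Write $r_i^*(\lambda)=r_i(\lambda)+\nu_i/\lambda_i$. By Lemma 2.1, $r^*$ is nonincreasing and homogeneous of degree $-1$. By (E.3) and Lemma 4.1,

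$$\lambda^{(Q)\top}s\le\Gamma d/24+QC_1Ld=\Gamma d/12. \tag{E.5}$$

Fix $i$. Since $\lambda_i^{(0)}s_i\ge d/(24m)$, the inequality $\lambda_i'\ge\lambda_i^{(l-1)}$ holds for at most $\log_2(2\Gamma m)\le Q/2$ values of $l$. For every other $l$,

$$s_i(w^{(l)})\ge\mu_i/\lambda_i^{(l-1)}\ge r_i^*(\lambda^{(l-1)})\ge r_i^*(\lambda^{(Q)}).$$

All the points $w^{(l)}$ are feasible, so their average has slack at least $r_i^*(\lambda^{(Q)})/2$. Step 4 at most halves this, leaving at least $r_i^*(4\lambda^{(Q)})$.

**Preservation of (E.2).** Let $w[\varphi]$ and $\lambda[\varphi]$ be the point and weights after $\varphi$ phases. Suppose that all three conditions hold at earlier times, so that (E.1) holds at time $\varphi$. By Lemma 4.1,

$$A^\top\lambda[k+1]=\tfrac16A^\top\lambda[k]+z_k,\qquad|z_k^\top h|\le4QL^{-3}\|h\|_{\lambda[k]} .$$

We claim that, for $1\le j\le\varphi$,

$$\|h\|_{\lambda[\varphi-j]}\le\min\{6^j,\,3\Gamma d\}\,\|h\|_{\lambda[\varphi]} .$$

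The first bound holds because $\lambda[k+1]\ge\lambda[k]/6$. For the second, Lemma 2.1 and (E.1) give $|a_i^\top h|\le s_i(w[\varphi])\|h\|_{\lambda[\varphi]}$. The point $w[\varphi]$ lies in the polytope of time $\varphi-j$, where its slacks are no smaller. Multiply by $\lambda_i[\varphi-j]$, sum over $i$, and apply (E.3) and (E.4) at that time. This proves the claim.

Since $A^\top\lambda[0]=0$, we obtain

$$|\lambda[\varphi]^\top Ah|\le24QL^{-3}\sum_{j\ge1}\min\{1,\,3\Gamma d\,6^{-j}\}\,\|h\|_{\lambda[\varphi]}=O(1/L)\,\|h\|_{\lambda[\varphi]} .$$

This gives (E.2), because $L$ exceeds a sufficiently large constant.

**Preservation of (E.3).** The new weights satisfy (E.2), and hence (E.4). By (E.5), their inner product with the slack vector of the new point is at most $3\cdot4\cdot\Gamma d/12=\Gamma d$. Step 4 only decreases it.

**Progress.** Let $U$ and $U'$ be the levels before and after a phase. At the end of the phase, $s_m=U-U'$, and $\lambda_ms_m\ge d$ by (E.1). The polytope is nonempty, so it contains an optimal point $(v^*,F^*)$. Applying (E.3) and (E.4) to this point gives $\lambda_m(U'-F^*)\le3\Gamma d$. Therefore

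$$U'-F^*\le3\Gamma(U-U').$$

Each phase thus divides $U-F^*$ by at least $1+1/(3\Gamma)\ge e^{1/(4\Gamma)}$. Initially $U-F^*\le7d$, so at the end $F(v)\le z\le U\le F^*+\varepsilon$. □
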